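# Conservative and Consistent Automatic Learning with Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kinber and Stephan proved that every automatic family can be learnt from positive data and negative counterexamples by an automatic iterative learner, and also by an automatic learner with word-size memory. They asked whether the learner can be made consistent. We strengthen their theorem and answer their question. Every automatic family has a single automatic learner which is iterative, class preserving and conservative, and whose memory is bounded by the longest positive datum. Automatic iterative learners with word-size memory can also be made consistent with all counterexamples, and fully consistent if the counterexamples are least. In contrast, there is an automatic family for which no automatic learner receiving arbitrary counterexamples is consistent, even with the positive data alone. When hypothesis spaces are unrestricted, the worst-case memory needed for consistent learning of automatic families is $\Theta(n^2)$, where $n$ is the length of the longest word received.

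**Keywords:** Inductive Inference; Automatic Learning; Negative Counterexamples; Iterative Learning; Consistency; Conservativeness.

## 1 Introduction

In learning in the limit [Gol67], a learner reads the members of an unknown language one by one and must eventually settle on a correct description of it. Two classical requirements govern its behaviour along the way:

- a *consistent* learner never makes a conjecture which contradicts the data it has received [Bār74];
- a *conservative* learner never gives up a conjecture unless the data contradict it [Ang80].

This paper asks how far these requirements can be met by finite automata which receive negative counterexamples.

### 1.1 Automatic Learners and Their Memory

Jain, Luo and Stephan [JLS12] began the study of *automatic learners*, whose update function is recognised by a finite automaton. Their targets are *automatic families*, in which one finite automaton decides membership from an index and a word. Automatic updates correspond to a restricted form of linear time computation [CJSS13].

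An automatic learner cannot in general store its input. Its memory is often restricted further, either to the length of the longest word seen plus a constant (*word-size memory*), or to the current hypothesis (*iterative learning* [Wie76]). From positive data alone, automatic learners fail on many simple families [JLS12].

### 1.2 Negative Counterexamples

In the model of Jain and Kinber [JK08], a teacher answers each conjecture as a subset query [Ang88]. If the conjecture contains words outside the target, the teacher returns one of them. For iterative learners without resource bounds, Jain and Kinber [JK07] showed that a correct conjecture need never be abandoned in this model.

The work closest to ours is that of Jain, Kinber and Stephan [JKS17]. Their main result (Theorem 14 there) provides two automatic learners for every automatic family. One is iterative and class preserving. The other has word-size memory and uses the given indexing; in their formal definition and proof, this memory bound counts counterexamples as well as positive data. Both learners may abandon unrefuted conjectures and may contradict earlier data. For *least* counterexamples, they also obtained a consistent, non-iterative learner with word-size memory (Theorem 15 there). They left open whether every automatic family has a consistent automatic learner when the counterexamples are arbitrary.

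### 1.3 Contributions of This Paper

Theorem 7 strengthens both parts of the main theorem of [JKS17]. One automatic learner is simultaneously iterative, class preserving and conservative, and its memory is bounded by the positive data alone.

Theorem 8 gives automatic iterative learners with word-size memory which satisfy consistency requirements. With arbitrary counterexamples, the learner never conjectures a word which was earlier given as a counterexample. With least counterexamples, it is fully consistent and conservative, which strengthens Theorem 15 of [JKS17].

Theorem 10 and Corollary 11 answer the open question negatively. We give an automatic family of cofinite binary languages for which even consistency with the positive data is impossible for automatic learners. This needs no additional memory restriction, allows every automatic hypothesis space, and holds although every counterexample is a shortest one. The proof gives a quadratic lower bound on memory. For unrestricted hypothesis spaces, Theorem 13 matches it. Table 1 collects the results.

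| Counterexamples | Requirement | Result for learning all automatic families |
|---|---|---|
| Arbitrary | Conservative, class preserving | Automatic, iterative, memory bounded by positive data |
| Arbitrary | Consistent with counterexamples | Automatic, iterative, word-size memory |
| Least | Consistent, conservative | Automatic, iterative, word-size memory |
| Arbitrary or shortest | Consistent with positive data | Impossible for automatic learners |
| Arbitrary | Consistent, any hypothesis space | Memory $\Theta(n^2)$ |

**Table 1.** Results of this paper.

The learners of Section 3 build on three ideas from [JKS17]: recovering forgotten data by testing finite extensions of a candidate, tracking an initial segment of the target, and ordering indices by largest elements and characteristic functions. These occur in Theorems 14, 15 and 18 of that paper.

Our lower bound uses parity functions. Raz [Raz16], proving a conjecture of Steinhardt, Valiant and Wager [SVW16], showed that learning parities from random examples needs quadratic memory or exponentially many examples. Our learners have subset queries and unlimited time, so we use a separate counting argument based on consistency. The matching upper bound adapts the halving method of Bārzdiņš and Freivalds [BF72] and Littlestone [Lit88].

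## 2 Preliminaries

Let $\Sigma$ be a finite non-empty alphabet, $\epsilon$ the empty word and $\#\notin\Sigma^*$ a pause symbol. We write $\Sigma^{<m}$ for the set of words shorter than $m$. Put $\ell(x)=|x|+1$ for $x\in\Sigma^*$, and $\ell(\#)=0$. The length-lexicographic order is $<_{ll}$, and "least" refers to this order. The successor of a word $p$ is $\mathrm{succ}(p)$, and $[p]=\{v: v<_{ll}p\}$. Concatenation of sequences is written $\diamond$.

The *convolution* of a tuple of words writes them on parallel tracks, padding the shorter ones. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. We code tuples by convolutions and numbers in unary.

A family $\mathcal L=(L_\alpha)_{\alpha\in I}$ is *automatic* if $I$ is regular and the relation $x\in L_\alpha$ is automatic. All families are assumed non-empty.

**Lemma 1 (Khoussainov and Nerode [KN95], Blumensath and Grädel [BG00]).** *Automatic relations are closed under first-order definitions.*

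We also use the following standard pumping fact.

**Lemma 2.** *Let $R$ be an automatic relation such that, for all $x_1,\dots,x_m$, only finitely many $y$ satisfy $R(x_1,\dots,x_m,y)$. Then there is a constant $c$ such that $R(x_1,\dots,x_m,y)$ implies $|y|\le\max_i|x_i|+c$.*

**Proof.** Let $c$ be the number of states of an automaton for $R$. A longer $y$ could be pumped beyond the ends of all the $x_i$, giving infinitely many solutions. ∎

**Definition 3 (Based on [Gol67, JK08, JKS17]).** Fix a hypothesis space $(H_h)_{h\in J}$ of languages over $\Sigma$. The extra symbol $?$ means "no conjecture", and $H_?=\emptyset$.

(a) A *configuration* consists of a memory, which is a word over a fixed finite alphabet, and a hypothesis in $J\cup\{?\}$. A *learner* $\mathbf M$ has an initial configuration and an update function. This function maps the memory and a pair $(x,y)\in(\Sigma^*\cup\{\#\})^2$ to the next configuration. The learner is *automatic* if its update function is automatic.

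(b) A *history* is a finite sequence of such pairs. The words in the first components are its *positive data*, and those in the second components are its *counterexamples*.

(c) A history is *legal* for a language $L$ if each of its pairs $(x,y)$ satisfies the following, where $h$ is the hypothesis of $\mathbf M$ just before that pair: $x\in L\cup\{\#\}$; if $H_h\subseteq L$, then $y=\#$; otherwise $y\in H_h-L$.

(d) A *run* for $L$ is an infinite sequence of pairs whose initial segments are legal for $L$ and whose positive data are exactly $L$. The learner **NCEx**-*learns* $\mathcal L$ if, on every run for every $L\in\mathcal L$, its hypotheses converge to an $h\in J$ with $H_h=L$.

(e) **LNCEx**-*learning* is defined in the same way, except that legality requires each counterexample to be the least element of $H_h-L$.

As in [JKS17], hypothesis spaces are automatic families unless stated otherwise. A hypothesis space is *class preserving* if its languages are exactly those of $\mathcal L$.

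**Definition 4.** Let $\mathbf M$ be a learner for $\mathcal L$. The following conditions refer to all histories which are legal for some language.

(a) $\mathbf M$ is *iterative* if its memory always equals its hypothesis.

(b) $\mathbf M$ has *word-size memory* if the length of its memory is at most a constant plus the length of the longest word in the history. Its memory is *bounded by the positive data* if this holds when only positive data are counted.

(c) $\mathbf M$ is *positively consistent* if each hypothesis other than $?$ contains all positive data so far. It is *negatively consistent* if each such hypothesis excludes all counterexamples so far. Both notions forbid the output $?$ on histories legal for a member of $\mathcal L$. The learner is *consistent* if it has both properties.

(d) $\mathbf M$ is *conservative* if it changes a hypothesis $h\ne{?}$ only when $H_h$ omits a positive datum or contains a counterexample received so far.

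The next proposition restates Propositions 10 and 11(c) of [JKS17] in the form we need.

**Proposition 5.**

(a) *For each automatic family $(L_\alpha)_{\alpha\in I}$ there is a constant $c$ such that, for all $\alpha$ and $p$, the least $\delta$ with $L_\delta\cap[p]=L_\alpha\cap[p]$ has length at most $|p|+c$. In particular, the family has only $2^{O(n)}$ different restrictions to words of length at most $n$.*

(b) *For each automatic learner there is a constant $c$ such that, after $t$ pairs containing only words of length at most $n$, its configuration has length at most $n+c(t+1)$.*

**Proof.** For (a), the property that $\delta$ is the least index with its restriction to $[p]$ is first-order definable. For each $p$ it holds for finitely many $\delta$, so Lemmas 1 and 2 apply. For (b), apply Lemma 2 to the update function and use induction on $t$. ∎

## 3 Learners for All Automatic Families

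Throughout this section, $\mathcal L=(L_\alpha)_{\alpha\in I}$ is an automatic family. By Lemma 1 we may keep only the least index of each language, so we assume that the indexing is one-to-one. We add a symbol $\bot$ with $L_\bot=\emptyset$.

If $L_\alpha$ is infinite, its *rank* $r(\alpha)$ is $|\alpha|$. Otherwise $r(\alpha)$ is the smallest $m$ with $L_\alpha\subseteq\Sigma^{<m}$. Each rank is attained only finitely often. Let $\sqsubset$ order $I$ first by rank and then by $<_{ll}$. Let $\alpha_0$ be the first index in this order, and let $\mathrm{next}(\alpha)$ be the successor of $\alpha$. If $\alpha$ is last, put $\mathrm{next}(\alpha)=\alpha$.

For $\alpha\in I$ and $u\in\mathbb N$, consider the finite set
$$\mathrm{Ext}(\alpha,u)=\{\beta\in I: L_\alpha\subseteq L_\beta\subseteq L_\alpha\cup\Sigma^{<u}\}.$$
For distinct indices, write $\beta\prec\beta'$ if the least word on which $L_\beta$ and $L_{\beta'}$ differ belongs to $L_\beta$. This is a linear order in which every language precedes its proper subsets. In particular, $\alpha$ is the $\prec$-last member of $\mathrm{Ext}(\alpha,u)$. All these functions and relations are automatic by Lemma 1.

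Our learners keep a bound $w$ derived from the data and examine a candidate $\alpha$ only when $r(\alpha)\le w$. The next proposition shows that this keeps the memory small without blocking the search.

**Proposition 6.**

(a) *There is a constant $c$ such that, whenever $r(\alpha)\le w$, the index $\mathrm{next}(\alpha)$ and all members of $\mathrm{Ext}(\alpha,w)$ have length at most $w+c$.*

(b) *Let $\alpha\sqsubseteq\lambda$, let $G\subseteq L_\lambda$, and let $x_0,x_1,\dots$ list $L_\lambda$, possibly with pauses. Suppose that numbers $w_t\le w_{t+1}\le\cdots$ satisfy:*

- *the words among $x_0,\dots,x_{t-1}$ lie in $G\cup\Sigma^{<w_t}$;*
- *if $G$ is finite, then $G\subseteq\Sigma^{<w_t}$;*
- *$\ell(x_s)\le w_{s+1}$ for all $s\ge t$.*

*Then $r(\alpha)\le w_s$ for all large $s$.*

**Proof.** For each $w$, only finitely many indices occur in (a), so Lemma 2 applies.

Part (b) is clear if the $w_s$ are unbounded. Otherwise let $w$ be their limit. By the third condition $L_\lambda$ is finite, and hence so is $G$. The three conditions now give $L_\lambda\subseteq\Sigma^{<w}$. Therefore $r(\alpha)\le r(\lambda)\le w$. ∎

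**Theorem 7.** *Every automatic family $\mathcal L$ is **NCEx**-learnt by a conservative automatic learner whose memory is bounded by the positive data. In addition, the learner can be chosen to satisfy either of the following:*

(a) *it is iterative and uses a class preserving hypothesis space;*

(b) *it uses the given indexing of $\mathcal L$ as its hypothesis space.*

**Proof.** The learner examines candidates $\alpha$ in the order $\sqsubset$. When the examination of $\alpha$ begins, all earlier positive data outside $L_\alpha$ are shorter than a known number $u$. The learner then conjectures the members of $\mathrm{Ext}(\alpha,u)$, supersets first, keeping each until it is refuted. Because of this order, a conjecture which is never refuted is correct.

The memory is a tuple $(b,\alpha,\beta,\gamma,u,w)$, where $b\in\{\mathrm{test},\mathrm{wait}\}$, $\alpha,\beta\in I$, $\gamma\in I\cup\{\bot\}$ and $u,w\in\mathbb N$. The conjectured language is $L_\beta$. The index $\gamma$ records a language known to be contained in the target. For (a), the hypothesis is the whole tuple, regarded as an index of $L_\beta$. For (b), it is $\beta$. The initial memory is $(\mathrm{test},\alpha_0,\alpha_0,\bot,0,r(\alpha_0))$.

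In both algorithms of this section, assignments are executed in the order written, and unmentioned components keep their values.

**Update Algorithm** on input $(x,y)$

- **Case 1:** $b=\mathrm{test}$, $y=\#$ and $x\in L_\beta\cup\{\#\}$. Nothing changes.

In all other cases, first set $w:=\max(w,\ell(x))$.

- **Case 2:** $b=\mathrm{test}$, $y\ne\#$, $x\in L_\alpha\cup\{\#\}$ and $\beta\ne\alpha$. Replace $\beta$ by its $\prec$-successor in $\mathrm{Ext}(\alpha,u)$.
- **Case 3:** $b=\mathrm{test}$ and neither previous case holds. If $y=\#$, set $\gamma:=\beta$. In either event, set $\alpha:=\mathrm{next}(\alpha)$ and $b:=\mathrm{wait}$.
- **Case 4:** $b=\mathrm{wait}$.
  - If $r(\alpha)>w$, do nothing more.
  - Else, if $L_\gamma\not\subseteq L_\alpha$, set $\alpha:=\mathrm{next}(\alpha)$.
  - Else set $u:=w$, let $\beta$ be the $\prec$-first member of $\mathrm{Ext}(\alpha,u)$, and set $b:=\mathrm{test}$.

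**End Update Algorithm**

On unreachable tuples for which an instruction is undefined, the memory is left unchanged. The update is first-order definable, so the learner is automatic.

Consider a history legal for a language $L$, and let $D$ be its set of positive data. We claim the following invariants.

- **(I1)** $L_\gamma\subseteq L$. If $L_\gamma$ is finite, then $L_\gamma\subseteq\Sigma^{<w}$.
- **(I2)** $D\subseteq L_\gamma\cup\Sigma^{<w}$, except possibly when $b=\mathrm{test}$ and $L_\beta\subseteq L$.
- **(I3)** If $b=\mathrm{test}$, then $r(\alpha)\le w$, $u\le w$, $L_\gamma\subseteq L_\alpha$ and $D\subseteq L_\alpha\cup\Sigma^{<u}$.
- **(I4)** If $b=\mathrm{test}$, then $\beta\in\mathrm{Ext}(\alpha,u)$, and no $\beta'\prec\beta$ in this set satisfies $L_{\beta'}\subseteq L$.
- **(I5)** If $L=L_\lambda$ with $\lambda\in I$, then $\alpha\sqsubseteq\lambda$.

They hold initially, since $\mathrm{Ext}(\alpha_0,0)=\{\alpha_0\}$. We first check that each case preserves (I1)–(I4).

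In Case 1 we have $L_\beta\subseteq L$, so (I2) imposes nothing. Any new datum lies in $L_\beta\subseteq L_\alpha\cup\Sigma^{<u}$, which preserves (I3).

In Case 2, and in Case 3 with $y\ne\#$, we have $L_\beta\not\subseteq L$. The inclusion in (I2) therefore held before the update, and increasing $w$ preserves it. In Case 2, the condition on $x$ preserves (I3), and the counterexample justifies (I4).

In Case 3 with $y=\#$, we have $L_\beta\subseteq L$. By (I3) and (I4), the earlier data lie in $L_\beta\cup\Sigma^{<w}$, which gives (I2) for the new $\gamma$. If $L_\beta$ is finite, so is $L_\alpha$. Then $r(\alpha)\le w$ and $u\le w$ give $L_\beta\subseteq\Sigma^{<w}$, which proves (I1).

In Case 4, increasing $w$ preserves the inclusion in (I2). If a test begins, this inclusion and $L_\gamma\subseteq L_\alpha$ give (I3). The choice of $\beta$ gives (I4).

For (I5), it suffices to see that $\alpha$ is advanced only when $L_\alpha\ne L$. In Case 3, either $x\in L-L_\alpha$, or $\beta=\alpha$ and $y\in L_\alpha-L$. In Case 4, we have $L_\gamma\subseteq L$ but $L_\gamma\not\subseteq L_\alpha$.

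*Convergence.* Consider a run for $L=L_\lambda$. Each advance of $\alpha$ happens while $\alpha\sqsubset\lambda$, so there are finitely many. After the last one, Case 3 no longer occurs.

The learner cannot wait forever. Otherwise (I1), (I2) and Proposition 6(b), with $G=L_\gamma$, would give $r(\alpha)\le w$ eventually, and Case 4 would advance $\alpha$ or begin a test. So the learner eventually stays in test mode, with $\alpha$ and $u$ fixed. As $\mathrm{Ext}(\alpha,u)$ is finite, eventually only Case 1 occurs, and the memory converges.

For the final memory, (I3), (I4) and the absence of counterexamples give
$$L_\alpha\subseteq L_\beta\subseteq L\subseteq L_\alpha\cup\Sigma^{<u}.$$
Hence $\lambda\in\mathrm{Ext}(\alpha,u)$. If $L_\beta\ne L$, then $\lambda\prec\beta$, contradicting (I4). So $L_\beta=L$.

*Conservativeness.* In Cases 2 and 3, the current pair refutes $L_\beta$. In wait mode, the conjectured language is still the one refuted in the latest Case 3. Thus every change abandons a refuted conjecture.

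*Memory.* If the positive data have length at most $n$, then $u\le w\le\max(r(\alpha_0),n+1)$. The index $\alpha$ is $\alpha_0$ or the successor of an index of rank at most $w$. The index $\beta$, and $\gamma$ if it is not $\bot$, each lie in some $\mathrm{Ext}(\alpha',w)$ with $r(\alpha')\le w$. By Proposition 6(a), the memory has length $n+O(1)$. ∎

We next consider consistency. The hypothesis spaces remain automatic, but may now contain languages outside $\mathcal L$.

**Theorem 8.** *Let $\mathcal L$ be an automatic family.*

(a) *$\mathcal L$ is **NCEx**-learnt by an automatic iterative learner with word-size memory which is negatively consistent.*

(b) *$\mathcal L$ is **LNCEx**-learnt by an automatic iterative learner with word-size memory which is consistent and conservative.*

**Proof.** We treat both parts together. In search mode, the learner determines longer and longer initial segments of the target. It conjectures a candidate $L_\alpha$ only when the known segment covers all data which could contradict that candidate. The two learners differ only in how they extend the segment.

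The memory, which is also the hypothesis, is a tuple $(b,\alpha,\gamma,\delta,p,e,u,w)$ with $b\in\{\mathrm{test},\mathrm{search}\}$. The components $\alpha,\gamma,u,w$ have roles as before. The index $\delta$ and the word $p$ describe the known segment $A=L_\delta\cap[p]$. The component $e$ is one stored counterexample, or $\#$.

In test mode the conjectured language is $L_\alpha$. In search mode it is the following set $Q$.

- For (a): $Q=\{p\}-\{e\}$ if $|p|<w$, and $Q=\emptyset$ otherwise.
- For (b): $Q=A\cup(\{v:v\ge_{ll}p\}-\{e\})$.

The initial memory is $(\mathrm{search},\alpha_0,\bot,\min I,\epsilon,\#,0,0)$.

**Update Algorithm** on input $(x,y)$

- **Case 0** (for (b) only): $b=\mathrm{search}$ and $y=\#$. Nothing changes.
- **Case 1:** $b=\mathrm{test}$, $y=\#$ and $x\in L_\alpha\cup\{\#\}$. Nothing changes.
- **Case 2:** $b=\mathrm{test}$ and Case 1 fails. If $y=\#$, set $\gamma:=\alpha$. In either event, set $w:=\max(w,\ell(x),\ell(y))$, $u:=w$, $e:=y$, $\alpha:=\mathrm{next}(\alpha)$ and $b:=\mathrm{search}$.
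- **Case 3:** $b=\mathrm{search}$ and Case 0 does not apply.
  1. Compute $p'$ and $A'$ as follows.
     - For (a): let $p'=\mathrm{succ}(p)$ if $|p|<w$, and $p'=p$ otherwise. Let $A'=A\cup Q$ if $y=\#$, and $A'=A$ otherwise.
     - For (b): let $p'=\mathrm{succ}(y)$ and $A'=Q\cap[y]$.
  2. Set $p:=p'$, and let $\delta$ be the least index with $L_\delta\cap[p]=A'$. If there is none, memory and hypothesis become $?$ forever.
  3. Set $w:=\max(w,\ell(x),\ell(y))$. If $x\notin L_\alpha\cup\{\#\}$, set $u:=w$.
  4. If $r(\alpha)\le w$, do the following.
     - If $L_\alpha\cap[p]\ne A'$ or $L_\gamma\not\subseteq L_\alpha$, set $\alpha:=\mathrm{next}(\alpha)$ and $u:=w$.
     - Else, if $|p|\ge u$, set $b:=\mathrm{test}$.

**End Update Algorithm**

By Lemma 1, both learners and their hypothesis spaces are automatic.

Consider a history legal for $L$, with positive data $D$ and counterexamples $N$. The following invariants hold until Case 0 occurs or $?$ is output.

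- **(J1)** $L_\delta\cap[p]=L\cap[p]$ and $L_\gamma\subseteq L$. If $L_\gamma$ is finite, then $L_\gamma\subseteq\Sigma^{<w}$.
- **(J2)** $N\subseteq[p]\cup\{e\}$, $e\notin L$, $\ell(e)\le u\le w$ and $|p|\le w$.
- **(J3)** $D\subseteq L_\gamma\cup\Sigma^{<w}$, except possibly when $b=\mathrm{test}$ and $L_\alpha\subseteq L$.
- **(J4)** $D\subseteq L_\gamma\cup L_\alpha\cup\Sigma^{<u}$.
- **(J5)** If $b=\mathrm{test}$, then $r(\alpha)\le w$, $|p|\ge u$, $L_\gamma\subseteq L_\alpha$ and $L_\alpha\cap[p]=L\cap[p]$.
- **(J6)** If $L=L_\lambda$ with $\lambda\in I$, then $\alpha\sqsubseteq\lambda$.

They hold initially. Case 1 preserves them because there $L_\alpha\subseteq L$ and $x\in L_\alpha\cup\{\#\}$.

In Case 2, we have $\ell(e)\le u\le|p|$ before the update. The old $e$ is therefore $\#$ or lies in $[p]$, so overwriting it preserves (J2). If $y\ne\#$, the inclusion in (J3) already held and is preserved. If $y=\#$, then $L_\alpha\subseteq L$, and (J4) and (J5) give (J1) and (J3) for the new $\gamma$. In both situations, (J4) follows from (J3) and $u=w$.

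In Case 3, we check that $A'=L\cap[p']$. For (a), if $p$ advances, then either $p=e\notin L$, or the answer to $Q=\{p\}$ tells whether $p\in L$. For (b), (J1) and (J2) give $L\subseteq Q$. The word $y$ is the least member of $Q-L$, so $y\ge_{ll}p$ and $L\cap[p']=Q\cap[y]$.

In both versions, any new counterexample lies in $[p']$, and $|p'|$ is at most the new $w$. This proves (J1) and (J2). Step 3 preserves (J3) and (J4). If Step 4 changes $\alpha$, then $u=w$ restores (J4). If it begins a test, its conditions give (J5).

Finally, Cases 2 and 3 advance $\alpha$ only when $L_\alpha\ne L$, which proves (J6).

If $L\in\mathcal L$, an index as required in Step 2 always exists, so $?$ is never output. If Case 0 occurs, then $Q\subseteq L\subseteq Q$. The hypothesis is then correct, consistent and never changed again. We may therefore disregard Case 0 below.

*Consistency and conservativeness.* In test mode, $\Sigma^{<u}\subseteq[p]$. Thus (J4) and (J5) give $D\subseteq L_\alpha$. Also $N\subseteq[p]-L$ by (J2), so $N\cap L_\alpha=\emptyset$.

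In search mode for (a), $Q$ is disjoint from $[p]\cup\{e\}$, and hence from $N$. In search mode for (b), $Q$ contains $L$, and it excludes $N$ by (J1) and (J2). The learner for (b) changes its hypothesis only when the current pair refutes it, so it is conservative.

*Convergence.* On a run for $L=L_\lambda$, the index $\alpha$ is advanced only finitely often. Consider the run after the last advance. If test mode is reached, then Case 1 applies forever. So $L_\alpha\subseteq L$, and $L_\alpha$ contains all positive data by the preceding argument. The learner has then converged correctly.

Suppose instead that Case 3 applies forever. By (J1), (J3) and Proposition 6(b), eventually $r(\alpha)\le w$. Moreover, $|p|$ eventually reaches or exceeds every value taken by $w$. Indeed, for (a), $p$ advances whenever $|p|<w$, and for (b), it advances in every round.

If $u$ is eventually constant, then eventually $|p|\ge u$, and Step 4 advances $\alpha$ or begins a test. Otherwise $u$, $w$ and $|p|$ are unbounded, and Step 3 has met some $x\in L-L_\alpha$. Once $x\in[p]$ and $r(\alpha)\le w$, Step 4 advances $\alpha$. Both alternatives are contradictions.

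*Memory.* If all words received have length at most $n$, then $w\le n+1$. Invariant (J2) bounds $p,e,u$. Proposition 5(a) bounds $\delta$, and Proposition 6(a) bounds $\alpha$ and $\gamma$. Hence the memory has length $n+O(1)$. ∎

## 4 Consistency with Arbitrary Counterexamples

We now show that positive consistency cannot replace negative consistency in Theorem 8(a). Let $\Sigma=\{0,1\}$. Identify words of length $n$ with vectors in $\mathbb F_2^n$, and write $a\cdot x$ for the inner product modulo 2. For $n\ge1$ and $a,z\in\mathbb F_2^n$, let
$$P_{a,z}=\{x\in\Sigma^*:|x|\ne n\}\ \cup\ \{x\in\mathbb F_2^n:a\cdot x=0\}\ \cup\ \{z\}.$$
Let $\mathcal P$ be the family of all these languages. It is automatic, because a finite automaton can compare lengths, test equality and compute the inner product. All words outside $P_{a,z}$ have length $n$, so every counterexample is a shortest one.

Fix a learner $\mathbf M$, which need not be computable. An *$n$-history* is a history which contains only words of length $n$ and is legal for some $P_{a,z}$ with $|a|=n$. Let $\mathrm{conf}(n,t)$ be the number of configurations reached by $n$-histories with $t$ pairs.

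The following lemma says that a positively consistent learner with few configurations can be made to forget the exceptional word $z$. It holds for every hypothesis space.

**Lemma 9.** *Let $k\ge3$ and $n\ge7k$. Suppose that $\mathbf M$ is positively consistent for $\mathcal P$, and that $\mathrm{conf}(n,t)\le2^{k^2}$ for $t=k$ and $t=2k$. Then there are a vector $a\in\mathbb F_2^n$, a configuration $C$ and a set*
$$Z\subseteq\{z\in\mathbb F_2^n:a\cdot z=1\},\qquad |Z|\ge2^{2k-1},$$
*with the following property. For every $z\in Z$, some $n$-history $\sigma_z$ with $2k$ pairs is legal for $P_{a,z}$, contains $z$ as a positive datum, and leads to $C$.*

**Proof.** A learner could detect an exceptional datum by asking about sums of data. We prevent this in two phases. The first makes the learner forget so much that its conjectures must contain many words it never saw. The second uses these words as counterexamples, so that the answers reveal nothing about which new datum is exceptional.

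*Phase 1.* We build histories with $k$ pairs. With each we build a subspace $V\subseteq\mathbb F_2^n$ and a linear map $\varphi:V\to\mathbb F_2$, starting from $V=\{0\}$. If $H$ is the currently conjectured language, the next pair $(x,y)$ is chosen as follows.

1. If $H\cap\mathbb F_2^n\subseteq\ker\varphi$, let $y=\#$. Otherwise let $y$ be the least member of $(H\cap\mathbb F_2^n)-\ker\varphi$. If this word is outside $V$, adjoin it to $V$ and extend $\varphi$ by $\varphi(y)=1$. If it is in $V$, then $\varphi(y)=1$ already.
2. Choose any $x\in\mathbb F_2^n-V$, adjoin it to $V$, and extend $\varphi$ by $\varphi(x)=0$.

Throughout, $\dim V\le2k$. Say that $a$ *extends* $\varphi$ if $a\cdot v=\varphi(v)$ for all $v\in V$. Every counterexample is a non-zero member of $V$ with $\varphi$-value 1, and words of other lengths belong to the target. Consequently:

$(*)$ The history is legal for $P_{a,z}$ whenever $a$ extends $\varphi$ and either $z=0$ or $z\notin V$.

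There are at least $2^{n-1}$ choices of $x$ in each round. So some configuration $C_0$ is reached by at least $2^{(n-1)k-k^2}$ of these histories, with pairwise different sequences of positive data. Let $U$ be the set of all positive data in the histories reaching $C_0$. Their data sequences belong to $U^k$, and hence
$$|U|\ge2^{n-1-k}\ge2^{6k-1}.$$

*Choosing the next counterexamples.* We choose $u_{k+1},u_k,\dots,u_1\in U$, in this order. With each $u_l$ we fix a Phase 1 history $\rho_l$ which leads to $C_0$ and contains $u_l$ as a positive datum. Let $V_l$ and $\varphi_l$ be its subspace and linear map. When choosing $u_j$, we require
$$u_j\notin V_l+\mathrm{span}(u_{j+1},\dots,u_{l-1})\qquad\text{for all } j<l\le k+1.$$
This excludes at most $k2^{3k}<|U|$ words, so the choice is possible. As a result, for every $l\le k+1$, the vectors $u_1,\dots,u_{l-1}$ are linearly independent modulo $V_l$.

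Call a tuple $(x_1,\dots,x_k)$ of vectors *good* if, for every $1\le l\le k+1$, the vectors
$$u_1,\dots,u_{l-1},x_1,\dots,x_k$$
are linearly independent modulo $V_l$. When such a tuple is chosen entry by entry, each entry must avoid $k+1$ subspaces of dimension at most $4k$. Since $(k+1)2^{4k}\le2^{n-1}$, there are at least $2^{(n-1)k}$ good tuples.

*Phase 2.* Fix a good tuple, and let $\pi_j$ be the sequence $(x_1,u_1),\dots,(x_j,u_j)$. Let $G_j$ be the language conjectured after reading $\pi_j$ from configuration $C_0$. We claim that
$$u_{j+1}\in G_j\qquad\text{for }0\le j<k. \tag{1}$$

Assume this for all smaller $j$. By goodness, some $a$ extends $\varphi_{j+1}$ and satisfies $a\cdot u_i=1$ and $a\cdot x_i=0$ for all $i\le j$. By $(*)$ and the induction hypothesis, $\rho_{j+1}\diamond\pi_j$ is legal for $P_{a,0}$. This history contains $u_{j+1}$ as a positive datum and ends with the conjecture $G_j$. Positive consistency gives (1).

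Now let $z=x_i$ be any entry of the good tuple. Consider the following conditions on $a$:
$$a\text{ extends }\varphi_{k+1},\qquad a\cdot u_j=1\ \ (j\le k),\qquad a\cdot x_j=0\ \ (j\ne i),\qquad a\cdot x_i=1. \tag{2}$$
By goodness, they amount to at most $4k$ independent linear equations. Thus they have at least $2^{n-4k}$ solutions.

For every solution $a$, the history $\rho_{k+1}\diamond\pi_k$ is legal for $P_{a,z}$. For its first half, this follows from $(*)$ and $z\notin V_{k+1}$. In its second half, all the $x_j$ belong to $P_{a,z}$. Each $u_j$ lies in the preceding conjecture by (1), and lies outside $P_{a,z}$ because $a\cdot u_j=1$ and $u_j\ne z$.

*Counting.* Each good tuple thus gives an $n$-history with $2k$ pairs. So at least $2^{(n-1)k-k^2}$ good tuples lead to one configuration $C$. The set $Z_0$ of their entries has at least $2^{n-1-k}$ members.

For each $z\in Z_0$, fix one of these tuples containing $z$, and let $\sigma_z$ be the corresponding history. Say that $a$ *serves* $z$ if it solves (2) for this tuple and entry. Each $z$ is served by at least a fraction $2^{-4k}$ of all vectors. Hence some $a$ serves at least
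$$2^{-4k}|Z_0|\ge2^{n-1-5k}\ge2^{2k-1}$$
members of $Z_0$. Let $Z$ be the set of these members. ∎

**Theorem 10.** *Suppose that $\mathbf M$ satisfies one of the following conditions:*

(a) *it is consistent for $\mathcal P$ and uses an arbitrary hypothesis space;*

(b) *it is positively consistent for $\mathcal P$, **NCEx**-learns $\mathcal P$, and uses an automatic hypothesis space.*

*Then, for every sufficiently large $n$ and $k=\lfloor n/7\rfloor$, there is $t\in\{k,2k,3k\}$ with $\mathrm{conf}(n,t)>2^{k^2}$.*

**Proof.** Suppose that the conclusion fails for some large $n$. Take $a$, $C$, $Z$ and the histories $\sigma_z$ from Lemma 9. Note that $P_{a,z}\cap Z=\{z\}$ for each $z\in Z$.

(a) Let $R=\{v_1,\dots,v_k\}$ be a $k$-element subset of $Z$, and let $\tau_j$ be the sequence $(\#,v_1),\dots,(\#,v_j)$. We show by induction on $j\le k$ that $\sigma_z\diamond\tau_j$ is legal for $P_{a,z}$ for every $z\in Z-\{v_1,\dots,v_j\}$.

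This holds for $j=0$. If it holds for $j$, then all these histories end in the same configuration. By positive consistency, their common conjecture contains $Z-\{v_1,\dots,v_j\}$. For $j<k$, it therefore contains $v_{j+1}$, which is a legal counterexample for every remaining $z\ne v_{j+1}$. This completes the induction.

After $\tau_k$, the conjecture contains the non-empty set $Z-R$. By negative consistency, it excludes $R$. Different sets $R$ therefore lead to different configurations, and
$$\mathrm{conf}(n,3k)\ge\binom{|Z|}{k}\ge\left(\frac{2^{2k-1}}{k}\right)^k>2^{k^2}.$$
This is a contradiction.

(b) By Proposition 5(a), there are only $2^{O(n)}$ sets of the form $H_h\cap Z$. On the other hand, $Z$ has at least $2^{2^{2k-1}}-1$ non-empty subsets. For large $n$, some non-empty $S\subseteq Z$ therefore differs from every $H_h\cap Z$.

Let $x_0,x_1,\dots$ list $P_{a,0}$. We construct one continuation $(x_0,y_0),(x_1,y_1),\dots$ which, for every $z\in S$, is legal for $P_{a,z}$ after $\sigma_z$. Suppose that $j$ pairs have been constructed. The current conjecture $H$ is the same for all $z\in S$, so positive consistency gives $S\subseteq H$. Since $H\cap Z\ne S$, there is a word $y_j\in H\cap(Z-S)$. This is a legal counterexample for every $P_{a,z}$ with $z\in S$, so the construction continues.

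Fix $z\in S$. The history $\sigma_z$ followed by this continuation is a run for $P_{a,z}=P_{a,0}\cup\{z\}$. Every conjecture from the end of $\sigma_z$ onwards receives a counterexample. Hence $\mathbf M$ does not learn $P_{a,z}$, a contradiction. ∎

Part (a) of the following corollary answers the question of [JKS17].

**Corollary 11.**

(a) *No positively consistent automatic learner **NCEx**-learns $\mathcal P$. In particular, no consistent automatic learner does.*

(b) *Every learner as in Theorem 10 uses memory of length $\Omega(n^2)$ on some $n$-history, for all sufficiently large $n$.*

**Proof.** For an automatic learner and $t\le n$, Proposition 5(b) gives $\mathrm{conf}(n,t)\le2^{O(n)}$. Theorem 10(b) then yields (a).

For (b), take $t$ from Theorem 10. A configuration is determined by the preceding memory and the last pair, and there are at most $(2^n+1)^2\le2^{2n+2}$ possible pairs. So more than $2^{k^2-2n-2}$ memories occur after $n$-histories with $t-1$ pairs. One of them has length $\Omega(n^2)$. ∎

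**Remark 12.** Corollary 11(a) remains true if conjectures may contain words over a larger alphabet. Given such a learner, simulate it while conjecturing only the binary part of each hypothesis. Whenever the simulated hypothesis contains a non-binary word, give the simulated learner the least such word in place of the teacher's answer. The simulation is automatic, and it preserves positive consistency and successful learning.

Our last result shows that the quadratic bound for consistent learners has the right order.

**Theorem 13.** *Every automatic family $(L_\alpha)_{\alpha\in I}$ is **NCEx**-learnt by a recursive learner which is iterative, consistent and conservative, and which uses a uniformly recursive hypothesis space. Its memory has length $O(n^2)$ when all words received have length at most $n$, where $n\ge1$. On a run for $L_\lambda$, it makes $O(|\lambda|+1)$ mind changes.*

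**Proof.** The learner takes a weighted majority vote and adds the earlier conjectures which the teacher confirmed to be subsets of the target. These conjectures cover the positive data which were not stored.

Let the index alphabet have $g$ letters, and give $\alpha$ the weight $\mu(\alpha)=(2g)^{-|\alpha|}$. Then $\mu(I)\le2$. The weight of a regular set is a rational number computable from a deterministic automaton for it. Indeed, if the matrix $B$ counts its transitions, the weight is a sum of entries of $(\mathrm{Id}-B/(2g))^{-1}$.

The memory and hypothesis is a list $\rho$ of pairs, initially empty. Let $W_\rho$ be the regular set of indices whose languages contain the positive data of $\rho$ and exclude its counterexamples. Put
$$\mathrm{Maj}_\rho=\bigl\{v:\mu(\{\alpha\in W_\rho:v\in L_\alpha\})>\mu(W_\rho)/2\bigr\},\qquad H_\rho=\mathrm{Maj}_\rho\cup G_\rho.$$
Here $G_\rho=\emptyset$ for the empty list, and
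$$G_{\rho\diamond(x,y)}=\begin{cases}H_\rho&\text{if }y=\#,\\ G_\rho&\text{otherwise.}\end{cases}$$
The sets $H_\rho$ are uniformly recursive.

On input $(x,y)$, the learner keeps $\rho$ if $y=\#$ and $x\in H_\rho\cup\{\#\}$. Otherwise it appends $(x,y)$. If $W_\rho$ becomes empty, it switches to $?$ forever; this cannot happen for a target in the family. The learner is clearly iterative and conservative.

*Consistency.* On a history legal for $L$, induction gives $G_\rho\subseteq L$. Every counterexample is stored, so it lies outside both $\mathrm{Maj}_\rho$ and $G_\rho$. Every stored positive datum lies in $\mathrm{Maj}_\rho$.

An unstored positive datum belonged to the conjecture $H_{\rho'}$ in force when it arrived, and $H_{\rho'}\subseteq L$. If $\rho'$ is ever extended, it is therefore extended by a pair with $y=\#$. From then on, $H_{\rho'}\subseteq G_\rho$. So the learner is consistent.

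*Mind changes and memory.* If an appended pair has $y\ne\#$, then $y\in H_\rho-L\subseteq\mathrm{Maj}_\rho$. If it has $y=\#$, then $x$ is a word outside $\mathrm{Maj}_\rho$. In both cases, $\mu(W_\rho)$ is at least halved. Thus, if $\rho$ has $m$ pairs, then $\mu(W_\rho)\le2^{1-m}$, and
$$m\le1+|\alpha|\log_2(2g)\qquad\text{for every }\alpha\in W_\rho.$$

On a run for $L_\lambda$, taking $\alpha=\lambda$ bounds the number of mind changes. The final conjecture receives no counterexample and contains all positive data, so it equals $L_\lambda$.

Finally, membership in $W_\rho$ depends only on the restriction of a language to words of length at most $n$. By Proposition 5(a), a non-empty $W_\rho$ contains an index of length $n+O(1)$. Hence $m=O(n)$, and the list has length $O(n^2)$. ∎

## 5 Conclusions

The main theorem of [JKS17] holds in a stronger form. For every automatic family, one automatic learner is iterative, class preserving and conservative, with memory bounded by the positive data.

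The two halves of consistency behave differently. With arbitrary counterexamples, automatic iterative learners with word-size memory can always respect the negative data, whereas no automatic learner for $\mathcal P$ can respect the positive data. Least counterexamples make full consistency possible for such learners, but shortest counterexamples do not.

Two questions remain. The first is to characterise the automatic families which have consistent automatic learners under arbitrary counterexamples. The second is whether the quadratic memory bound of Theorem 13 can also be attained with an automatic hypothesis space.
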